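# Subgradient-Push Without a Shared Counter: Exact Convergence and Optimal Rates Under Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract**—The asynchronous subgradient-push algorithm AsySPA corrects for uneven update rates by passing a counter through the network. This paper determines what that counter is needed for. It is not needed for exactness: we give a necessary and sufficient condition under which stepsizes indexed by each node's own update count lead to the optimum for every admissible schedule. The stepsize $1/(m\ln m)$ meets the condition and $1/m$ does not. A shared count is, however, needed for speed. Let each node observe the activations of a given set of nodes and choose bounded stepsizes as an arbitrary function of what it has observed. If some node is observed by all, the optimal worst-case error at time $t$ is $\Theta(1/\sqrt t)$. Otherwise it is $\Theta(1/\sqrt{\ln t})$, even if each node misses only one other node and the speeds differ by an arbitrarily small percentage. If activations stay within time $L$ of a periodic schedule, the latter rate becomes $\Theta(1/\sqrt{t/L+\ln t})$.

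## I. Introduction

We consider the minimization of a sum of convex functions, each held by one node of a digraph, when the nodes update at their own pace. A node that updates more often than the others pulls the iterates toward its own minimizer. The AsySPA of Zhang and You [1] removes this bias by changing only the stepsizes of subgradient-push [2]. We ask how much a node must know about the other nodes for such a correction to work.

### A. Local versus shared counters

With a *local counter*, a node uses a prescribed stepsize $\rho(m)$ in its $m$-th update. In the AsySPA, every message also carries an integer. A node advances to the largest integer it has received and uses the sum of the stepsizes it has skipped. Each node's progress thus eventually affects the stepsizes of all nodes, and the error after $k$ updates is $O(\ln k/\sqrt k)$.

Many designs lie between these two. A node can count the arrivals from its in-neighbors at no cost, and activation records can be forwarded for a few hops. Adjacent nodes then have largely the same information, so one might expect the rate to improve gradually as the information grows. We show that its order does not improve at all until one node is observed by the whole network.

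### B. Literature review

Assran and Rabbat [3] show that asynchronous gradient-push with local stepsizes minimizes a reweighted objective, and that the weights can be corrected when the update rates are known. Known computation times are used similarly in the recent work [4]. Unknown rates are handled with a relayed counter in [1], with a common time index in [5], and with gradient tracking for smooth problems in [6]. These works do not show that shared timing information is necessary.

Borkar [7] showed that suitable local stepsizes equalize the components of an asynchronous stochastic approximation. The local stepsize $1/m$ is used with Poisson clocks in [8]. Dolev, Halpern and Strong [9] observed that the logarithms of drifting clocks stay synchronized without communication. Our positive results carry these ideas over to subgradient-push.

Our lower bound borrows two devices from distributed computing, namely rescaling time and chaining indistinguishable executions [10], [11]. These devices show that two clocks must disagree at some instant. This does not bound the optimization error, since a constant offset between cumulative stepsizes causes no lasting bias and one well-balanced period can suffice to solve the problem. To our knowledge, no rate lower bound beyond the classical $\Omega(1/\sqrt t)$ [12] was known to hold for all the stepsize rules considered here, even for local counters.

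### C. Contributions and organization

Firstly, we characterize the local stepsizes that are exact (Theorem 1). The bias that motivates [1] is absent for some stepsizes that [1] allows.

Secondly, we find the optimal rate for every observation pattern (Theorem 2). Accuracy $\epsilon$ takes time $\Theta(\epsilon^{-2})$ if some node is observed by all, and time $\exp(\Theta(\epsilon^{-2}))$ otherwise. The main new ingredient is a problem in dimension $n+1$ that converts fluctuating imbalance into motion away from the optimum.

Thirdly, we show that unknown but steady update rates can be handled by local counters at the rate $O(1/\sqrt t)$, once a penalty confines the iterates (Theorem 3).

Section II states the model. Sections III and IV develop the tools for the upper and lower bounds. Sections V and VI give the main results, and Section VII concludes. The main lower bound is proved in the Appendix.

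**Notation:** $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, $\mathbf e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the vector of ones.

## II. Problem Formulation

### A. The distributed optimization problem

Let $\mathcal G$ be a strongly connected digraph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The nodes solve
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^n f_i(x),
$$
where only node $i$ knows $f_i$ and the dimension $d$ is arbitrary.

**Assumption 1.** Each $f_i$ is convex and $c$-Lipschitz, and $f$ attains its minimum $f^\star$ at a point $x^\star$ with $\|x^\star\|\le R$.

Let $T_i(m)$ be the time of the $m$-th activation of node $i$, with $T_i(0)=0$. The next assumption is that of [1].

**Assumption 2.** All gaps $T_i(m+1)-T_i(m)$ lie in $[\underline\tau,\bar\tau]$, where $\kappa=\bar\tau/\underline\tau>1$. All transmission delays lie in $[0,\tau]$.

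We choose the time unit so that $\underline\tau<1<\bar\tau$. For $L\in[1,\infty]$, a schedule is *$L$-admissible* if it satisfies Assumption 2 and $|T_i(m)-m|\le L$ for all $i,m$. The case $L=\infty$ is just Assumption 2.

### B. The asynchronous subgradient-push iteration

To *broadcast* a pair $(x,y)$, a node divides it equally among itself and its out-neighbors. Its own share is not delayed, and no message is read at the instant it is sent.

At time $0$ each node broadcasts $(0,1)$. We number the subsequent updates chronologically, breaking ties arbitrarily. In update $k$, performed by node $i_k$ at time $t_k$, the node adds its received, unread messages to obtain $(w_k,y_k)$. It computes
$$
z_k=w_k/y_k,\qquad g_k\in\partial f_{i_k}(z_k),
$$
and broadcasts $(w_k-\alpha_kg_k,\;y_k)$. This is the iteration of [1] with the stepsize $\alpha_k$ left open.

For a time interval $I$, let $S_i(I)$ be the sum of the stepsizes used by node $i$ in $I$. The *imbalance* on $I$ is
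$$
\Delta(I)=\max_i S_i(I)-\min_i S_i(I).
$$

### C. Stepsize rules

Node $i$ observes a set $\mathcal O_i\subseteq\mathcal V$ containing $i$. Its *view* is the chronological list of all activations of nodes in $\mathcal O_i$ so far, with identities and ties but without time stamps.

Fix $\bar\alpha>0$. A *rule* gives each node a function from views to stepsizes in $[0,\bar\alpha]$. These functions may depend on the digraph, on all the constants above, and on the horizon $t$. A *beacon* is a node in $\bigcap_i\mathcal O_i$.

**Example 1.** Local counters correspond to $\mathcal O_i=\{i\}$. If activation records are forwarded for $j$ hops, a beacon exists exactly when some node reaches all others within $j$ hops. With zero delays, the AsySPA is a rule with $\mathcal O_i=\mathcal V$, as is any bounded stepsize computed from the weights $y_k$.

The optimal error at time $t$ is
$$
\operatorname{Err}(t,L)=\inf_{\text{rules}}\ \sup\ \min_{x\in\operatorname{conv}\{z_k:\,t_k\le t\}}\big(f(x)-f^\star\big).
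$$
The supremum is over all problems satisfying Assumption 1, all choices of subgradients, and all $L$-admissible schedules. A lower bound on $\operatorname{Err}$ therefore applies to the last iterate, the best iterate and every weighted average.

## III. Consensus and Balanced Stepsizes

### A. Consensus among nodes

Define the network average by $\bar x_1=0$ and $\bar x_{k+1}=\bar x_k-\alpha_kg_k/n$. Write $\bar x(s)$ for its value after all updates up to time $s$. The following is the standard estimate of [2, Lemma 1] and [1, Lemma 3]. We recall the argument because we need it for arbitrary stepsizes.

**Lemma 1.** Under Assumption 2, there are $K>0$ and $\lambda\in(0,1)$, depending only on $n,\underline\tau,\bar\tau,\tau$, such that
$$
\|z_k-\bar x_k\|\le K\sum_{l<k}\lambda^{t_k-t_l}\,\frac{\alpha_l}{n}\|g_l\|. \tag{1}
$$
The same inequality holds for each block of coordinates.

*Proof:* Apart from the inputs $-\alpha_lg_l$, the contents of the unread messages evolve by column-stochastic maps. Put $T=(n+1)(\tau+\bar\tau)$. A message that is unread at time $s$ is linked to every update in $[s+T,s+2T]$ by a chain of messages, which follows a path of $\mathcal G$ and then self-messages. The chain has bounded length, and each link passes on a fraction at least $1/n$. Hence these maps contract zero-sum vectors in $\ell_1$ by a fixed factor every $2T$ time units. The same chains, and self-messages before time $T$, bound $y_k$ away from zero.

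For a message $(x,y)$, consider $x-y\bar x$. The weights sum to $n$, so update $l$ adds to these quantities $\alpha_lg_l$ times a zero-sum vector of $\ell_1$-norm at most $2$. Their sum over the messages read in update $k$ is $y_k(z_k-\bar x_k)$, which gives (1). ∎

### B. A reference path

We compare the iterates with a virtual path on which all nodes advance equally, in the spirit of perturbed iterate analysis [13]. Fix a starting time $s_0$. Let $S_j^k$ be the sum of the stepsizes of node $j$ after $s_0$ and before update $k$, and put
$$
\varepsilon_k=c\Big(\max_jS_j^k-\min_jS_j^k+\alpha_k\Big)+\|z_k-\bar x_k\|.
$$
Let $k_i(\sigma)$ be the update of node $i$ with $S_i^k\le\sigma<S_i^k+\alpha_k$. For those $\sigma$ that all nodes reach, define
$$
v(\sigma)=\bar x(s_0)-\frac1n\sum_i\int_0^\sigma g_{k_i(u)}\,du,\qquad \varepsilon(\sigma)=\max_i\varepsilon_{k_i(\sigma)}.
$$

**Lemma 2.** Under Assumption 1, the following hold.

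(a) $\|z_k-v(\sigma)\|\le\varepsilon_k$ whenever $S_{i_k}^k\le\sigma\le S_{i_k}^k+\alpha_k$.

(b) For every minimizer $x^\star$ and almost every $\sigma$,
$$
\frac n2\frac{d}{d\sigma}\|v(\sigma)-x^\star\|^2\le-\big(f(v(\sigma))-f^\star\big)+2nc\,\varepsilon(\sigma). \tag{2}
$$

(c) If $0<S\le\min_jS_j((s_0,t])$ and $\varepsilon_k\le\bar\varepsilon$ on $(s_0,t]$, then for every node $i$,
$$
\frac1S\int_0^S f(z_{k_i(\sigma)})\,d\sigma-f^\star\le\frac{n\|\bar x(s_0)-x^\star\|^2}{2S}+3nc\,\bar\varepsilon. \tag{3}
$$

*Proof:* The point $\bar x_k$ is given by the formula for $v$ with upper limit $S_j^k$ in the $j$-th integral. Since $\|g_l\|\le c$, part (a) follows. For $k=k_i(\sigma)$, convexity and (a) give
$$
\langle g_k,v-x^\star\rangle\ge f_i(z_k)-f_i(x^\star)-c\varepsilon_k\ge f_i(v)-f_i(x^\star)-2c\varepsilon_k.
$$
Summing over $i$ proves (b). For (c), integrate (2) and use $f(z_k)\le f(v)+nc\varepsilon_k$. ∎

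Inequality (3) bounds the error of each node's best iterate, and also that of a weighted average of its own iterates.

## IV. Indistinguishable Schedules

We generate schedules from clocks. Node $i$ is activated when its clock $\vartheta_i$ reaches a positive integer, and all delays are zero. A clock is *valid* if $\vartheta_i(0)=0$, it is Lipschitz with slope in $[1/\bar\tau,1/\underline\tau]$, and $s\le\vartheta_i(s)\le s+L$. Valid clocks produce an $L$-admissible schedule.

### A. A family of time changes

Fix an even integer $J\ge8$ so large that $h=4/J$ satisfies
$$
(1-2h)(1-h)\ge1/\bar\tau,\qquad (1+h)e^h\le1/\underline\tau. \tag{4}
$$
Let $\psi(u)=L\ln(1+e^u/L)$, with $\psi(u)=e^u$ if $L=\infty$. Its derivative $\psi'(u)=(e^{-u}+1/L)^{-1}$ is increasing, and
$$
\psi'(u+h)\le e^h\psi'(u),\qquad \psi'\le\min\{\psi,L\},\qquad \psi(t/L+\ln t)\ge t. \tag{5}
$$

Let $\omega$ be the continuous function of period $4$ that equals $0$ on $[0,1]$, equals $h$ on $[2,3]$, and is linear on $[1,2]$ and $[3,4]$. For $\nu=0,\dots,J-1$, define $\phi_\nu(0)=0$ and
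$$
\phi_\nu(\psi(u))=\psi\big(u+\omega(u-\nu h)\big).
$$
By (5),
$$
1-h\le\phi_\nu'\le(1+h)e^h,\qquad 0\le\phi_\nu(s)-s\le2h\min\{s,L\}. \tag{6}
$$

For a shift $\theta\in[0,1]$ and an integer $m$, put $u_m=\theta+mh$ and
$$
I_m=(\psi(u_m),\psi(u_m+2)],\qquad I_m^+=(\psi(u_m+2),\psi(u_{m+1}+2)].
$$
The intervals $I_m^+$ tile $(0,\infty)$. The intervals $I_m$ with $m\equiv\nu\pmod J$ are disjoint and satisfy
$$
\phi_\nu(I_m)=I_m\cup I_m^+. \tag{7}
$$

### B. Changing one clock at a time

Suppose valid clocks are given up to time $s_0$, and let
$$
\hat\vartheta_i(s)=s_0+s+\big(\vartheta_i(s_0)-s_0-2hs\big)_+ .
$$
For $0\le\nu<J$ and $0\le j\le n$, the *continuation* $(\nu,j)$ is
$$
\vartheta_i(s_0+s)=\begin{cases}\hat\vartheta_i(\phi_\nu(s)),&i\le j,\\ \hat\vartheta_i(s),&i>j.\end{cases}
$$
In continuations we measure time from $s_0$ and mark quantities by superscripts. The continuation $(\nu,0)$ does not depend on $\nu$, and we write $S^0=S_1^{\nu,0}$.

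**Lemma 3.** All continuations have valid clocks. If there is no beacon, then for every rule, every interval $I$, and all $i,j,\nu$,
$$
|S_i^{\nu,j}(I)-S^0(I)|\le\sum_{l=0}^n\Delta^{\nu,l}(I). \tag{8}
$$
Moreover, for $m\equiv\nu\pmod J$,
$$
S^0(I_m^+)\le\sum_{l=0}^n\Delta^{\nu,l}(I_m). \tag{9}
$$

*Proof:* The slopes are valid by (4) and (6). Each clock leads real time by a nonnegative amount, which is at most $2h\min\{s,L\}+(L-2hs)_+\le L$.

For each $l\ge1$, some node does not observe node $l$. That node has the same activation times and views in continuations $(\nu,l-1)$ and $(\nu,l)$, and hence the same stepsizes. Within continuation $(\nu,l)$, passing from one node to another changes the sum over $I$ by at most $\Delta^{\nu,l}(I)$. Alternating these two comparisons gives (8).

In continuation $(\nu,n)$ all clocks undergo the same time change, which leaves the order of activations unchanged. Thus $S_1^{\nu,n}(I)=S^0(\phi_\nu(I))$, and (9) follows from (7) and (8). ∎

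## V. Exact Convergence With Local Counters

In this section every node uses $\rho(m)$ in its $m$-th update. Define the dyadic sums
$$
a_j=\sum_{2^j<m\le2^{j+1}}\rho(m).
$$

**Theorem 1.** Let $\rho(m)\ge0$ and $\rho(m)\to0$.

(a) We have $z_k\to x^\star$ for every Lipschitz convex problem with a unique minimizer and every schedule satisfying Assumption 2 if and only if
$$
\sum_ja_j=\infty\quad\text{and}\quad a_j\to0 .
$$

(b) If $\sum_ja_j=\infty$ and $\sum_ja_j^2<\infty$, then under Assumptions 1 and 2 all nodes converge to the same minimizer, whether or not it is unique.

*Proof:* *Sufficiency in (a).* Take $s_0=0$. At any moment, the update counts of two nodes satisfy $m\le\kappa(m'+1)$. Consider an update whose local count lies in the $j$-th dyadic block, with $j$ large. For a constant $A$ depending on $\kappa$,
$$
\max_iS_i^k-\min_iS_i^k\le\sum_{|l-j|\le A}a_l. \tag{10}
$$
With Lemma 1, this gives $\varepsilon_k\to0$.

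For each $\delta>0$, the function $f-f^\star$ is bounded away from zero on $\{\|x-x^\star\|\ge\delta\}$. For large $\sigma$, (2) therefore makes $\|v-x^\star\|^2$ decrease at a fixed positive rate whenever $\|v-x^\star\|\ge\delta$. Hence $v\to x^\star$, and Lemma 2(a) gives $z_k\to x^\star$.

*Part (b).* By (1), (10) and the inequality $2ab\le a^2+b^2$,
$$
\int_0^\infty\varepsilon(\sigma)\,d\sigma\le\sum_k\alpha_k\varepsilon_k=O\Big(1+\sum_ja_j^2\Big)<\infty.
$$
By (2), $\|v-x^\star\|$ converges for every minimizer $x^\star$, and $\int_0^\infty(f(v)-f^\star)\,d\sigma<\infty$. So $v$ has a limit point that is a minimizer, and it converges to that point. Lemma 2(a) again transfers this to $z_k$.

*Necessity in (a).* If $\sum_ja_j<\infty$, the iterates stay in a ball determined by $\rho$ and $c$. They then fail on $f_i(x)=|x-X|$ for large $X$.

Suppose that $a_j\not\to0$. Take $L=\infty$ and $\theta=0$ in Section IV-A, and let $d_m=\sum_{l\in I_m^+}\rho(l)$. Each dyadic block is covered by boundedly many intervals $I_m^+$, so $d_m\not\to0$. Also, $I_m$ is the union of $I^+_{m-J/2},\dots,I^+_{m-1}$. Hence there are $\gamma,\Gamma>0$ and infinitely many $m\ge0$ with
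$$
d_m\ge\gamma,\qquad \sum_{l\in I_m}\rho(l)\le\Gamma d_m. \tag{11}
$$
This is immediate if $(d_m)$ is bounded. Otherwise, take the indices at which it reaches a new maximum.

Infinitely many of these $m$ lie in one class $\nu$ modulo $J$. Give node 1 the clock $\phi_\nu(s)$ and all other nodes the clock $s$. By (7), $S_1(I_m)-S_2(I_m)=d_m$ in this class.

Let $f_1(x)=x$, $f_2(x)=\sqrt{1+x^2}-x$, and $f_i=0$ for $i>2$. The unique minimizer is $0$. If $z_k\to0$, then $\bar x_k\to0$ by Lemma 1. But $f_2'(z_k)\to-1$, so by (11) the increment of $\bar x$ over $I_m$ is $-(1+o(1))d_m/n$ along the chosen indices. This is a contradiction. ∎

**Remark 1.** For nonincreasing $\rho$, the condition $a_j\to0$ means $m\rho(m)\to0$. No power $\rho(m)=m^{-\gamma}$ is therefore exact. In contrast, $\rho(m)=1/(m\ln(m+1))$ satisfies both part (b) and the stepsize assumption of [1].

## VI. Optimal Convergence Rates

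**Theorem 2.** For all sufficiently large $t$, uniformly in $L\in[1,\infty]$,
$$
\operatorname{Err}(t,L)=
\begin{cases}
\Theta\!\left(\dfrac{ncR}{\sqrt t}\right),&\text{if there is a beacon},\\[3mm]
\Theta\!\left(\dfrac{ncR}{\sqrt{t/L+\ln t}}\right),&\text{otherwise}.
\end{cases}
$$
The implied constants depend only on $n,\underline\tau,\bar\tau,\tau$. The second rate is attained by local counters. Under Assumption 2 alone, local counters achieve at every node the error
$$
\big(\sqrt6+o(1)\big)\,ncR\sqrt{\frac{\ln\kappa}{\ln t}}. \tag{12}
$$

**Remark 2.** On a directed ring, forwarding activation records for $n-2$ hops lets each node observe all nodes but one. For $L=\infty$ the optimal error is still of order $1/\sqrt{\ln t}$. One more hop reduces it to order $1/\sqrt t$. The leading term of (12) depends on neither the edges nor the delays.

*Proof of Theorem 2:* For the upper bounds we apply (3) with $s_0=0$ to three rules. Each respects the bound $\bar\alpha$ for large $t$.

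If there is a beacon, let a node's stepsize be $\gamma$ times the number of beacon activations since its previous activation. The stepsizes and the differences of the cumulative stepsizes are $O(\gamma)$. Thus $\bar\varepsilon=O(c\gamma)$ by Lemma 1, and $S=\Omega(\gamma t)$. Take $\gamma=R/(c\sqrt t)$.

If $L<\infty$, let all nodes use a constant stepsize $\gamma$. Their counts differ by at most $2L+2$, so $\bar\varepsilon=O(c\gamma L)$ and $S=\Omega(\gamma t)$. The choice $\gamma=R/(c\sqrt{Lt})$ gives the error $O(ncR\sqrt{L/t})$.

For any $L$, let $\rho(m)=a/(m+\ln t)$. If $m\le\kappa(m'+1)$ and $\ln t\ge\kappa/(\kappa-1)$, then $m+\ln t\le\kappa(m'+\ln t)$. The cumulative stepsizes therefore differ by at most $a\ln\kappa$. Each stepsize is at most $a/\ln t$, so we may take
$$
\bar\varepsilon=(1+o(1))\,ca\ln\kappa,\qquad S=(1-o(1))\,a\ln t .
$$
With $a=R/(c\sqrt{6\ln\kappa\ln t})$, inequality (3) gives (12). The better of the last two rules gives the upper bound without a beacon.

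The lower bound $\Omega(ncR/\sqrt t)$ is classical [12, Sec. 3.2] and holds for every rule. There are at most $Q=\lfloor nt/\underline\tau\rfloor$ updates. Let every local function be
$$
c\max\{x_1,\dots,x_{Q+1},-R/\sqrt{Q+1}\},
$$
and return the subgradient of lowest index. Each update introduces at most one new coordinate, so the last coordinate of every $z_k$ is zero. The error is thus at least $ncR/\sqrt{Q+1}$.

The lower bound without a beacon is proved in the Appendix. ∎

**Remark 3.** That proof uses the views only through Lemma 3. The lemma remains true if node $i$ stamps the events it observes with its own clock $\vartheta_i$, and the slopes of these clocks approach $1$ as $J$ grows. The lower bound therefore also holds for nodes whose hardware clocks may drift within any fixed positive tolerance.

The schedules in the lower bound vary the speeds over time. Our last result treats speeds that are uneven and unknown, but steady.

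**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $|T_i(m)-m\tau_i|\le L$ for unknown periods $\tau_i\in[\underline\tau,\bar\tau]$, where $1\le L\le t/8$. Let each node add $2c(\|x\|-R)_+$ to its function and use
$$
\rho(m)=\min\{\bar\alpha,a/m\},\qquad a=\sqrt{t/L}.
$$
Then by time $t$ each node has an iterate with error $O(\sqrt{L/t})$, where the constant does not depend on $t$, $L$ or the periods.

*Proof:* The penalized objective is at least $f$ and equals $f^\star$ at $x^\star$. Its local subgradients satisfy $\|g_k\|\le3c$ and $\langle g_k,z_k\rangle\ge c\|z_k\|-4cR$. Since $\alpha_k$ and $\|z_k-\bar x_k\|$ are bounded,
$$
\|\bar x_{k+1}\|^2\le\|\bar x_k\|^2-\frac{2\alpha_k}{n}\big(c\|\bar x_k\|-O(1)\big).
$$
Hence $\|\bar x_k\|=O(1)$.

Let $t$ be large. At a time $s\in[t/4,t]$, the count of node $i$ is $s/\tau_i+O(L)$ and is at least $t/(8\bar\tau)-1$. Its stepsize is then $a/m=O(a/t)$. For $s\in[t/2,t]$ this gives
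$$
S_i((t/2,s])=a\ln(2s/t)+O(aL/t),
$$
in which the period has cancelled. The count grows by a factor at least $7/5-o(1)$ on $(t/2,t]$, so $S_i((t/2,t])\ge a/4$. Now apply (3) to the penalized problem with $s_0=t/2$, $S=a/4$ and $\bar\varepsilon=O(aL/t)$. The error is $O(1/a+aL/t)$. ∎

## VII. Conclusions

Asynchronous subgradient-push can be exact with local counters alone. When speeds drift, however, $t$ time units are worth only $\Theta(\ln t)$ synchronous iterations unless the activations of one node can influence all stepsizes. The counter of the AsySPA provides this influence and thereby gives an exponential speedup.

The lower bound concerns bounded nonnegative stepsizes chosen from timing information. It does not cover stepsizes that depend on the iterates, or methods that track gradients. The sharp dependence of the constants on $\kappa$ and $n$ remains open.

## Appendix: Proof of the Lower Bound Without a Beacon

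The proof has four steps. Step 1 constructs a problem in which updates made outside a narrow cone push the iterates away from the optimum. Step 2 shows that imbalance forces such updates. Step 3 uses Lemma 3 to produce enough of them after any history, and Step 4 repeats this up to time $t$.

Fix a rule. Put $C=8K+14$ and $N=J(n+1)$, and define constants $\zeta,\eta,\ell$ by
$$
4\zeta=16\eta^2=\frac1{4nCN},\qquad \ell=\max\Big\{1,\frac{24nCN}{\ln(1/\lambda)}\Big\}. \tag{13}
$$
If $L<\ell$, the bound $\Omega(ncR/\sqrt t)$ suffices, so assume $L\ge\ell$. Let
$$
D=t/L+\ln t,\qquad b=\eta/\sqrt D,\qquad M=1/(16b).
$$
As $t\to\infty$, we have $b\to0$ and $M\to\infty$, uniformly in $L$.

**Step 1: The hard problem.**

For $(p,r)\in\mathbb R^n\times\mathbb R$ and $\mathbf u_i=\mathbf e_i-\mathbf 1/n$, define the convex, $3$-Lipschitz functions
$$
F_i(p,r)=\langle\mathbf u_i,p\rangle+(\|p\|-br)_++\zeta b|r|.
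$$
Use the coordinates $(p,r)=x/R+(0,1)$ and set $f_i(x)=\frac{cR}3F_i(p,r)$. The linear terms cancel in the sum. Thus $f^\star=0$ is attained at $(p,r)=(0,0)$, Assumption 1 holds, and
$$
f(x)-f^\star\ge ncR\,\zeta b|r|/3. \tag{14}
$$
The iteration starts at $(p,r)=(0,1)$.

Let $(p_k,r_k)$ and $(\bar p_k,\bar r_k)$ be the coordinates of $z_k$ and $\bar x_k$. Call update $k$ *outer*, and set $\chi_k=1$, if $\|p_k\|>br_k$. Otherwise call it *inner*, set $\chi_k=0$, and use the zero subgradient for the middle term of $F_i$.

The *size* of update $k$ is $\beta_k=c\alpha_k/(3nR)$, which is at most $\bar\beta=c\bar\alpha/(3nR)$. From now on $S_i$ and $\Delta$ refer to sizes, which does not affect Lemma 3. For some $q_k$ with $\|q_k\|\le1$,
$$
\bar p_{k+1}=\bar p_k-\beta_k(\mathbf u_{i_k}+\chi_kq_k), \tag{15}
$$
$$
\bar r_{k+1}-\bar r_k\ge b\beta_k(\chi_k-\zeta),\qquad |\bar r_{k+1}-\bar r_k|\le2b\beta_k. \tag{16}
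$$

Define
$$
E_k=\sum_{l<k}\lambda^{t_k-t_l}\beta_l,\qquad E(s)=\sum_{t_l\le s}\lambda^{s-t_l}\beta_l .
$$
Both are at most $\bar E=n\bar\beta/(1-\lambda^{\underline\tau})$. Take $t$ so large that $\bar E<M$ and $2bK\bar E\le1/4$. Lemma 1, applied to the two blocks of coordinates, gives
$$
\|p_k-\bar p_k\|\le2KE_k,\qquad |r_k-\bar r_k|\le1/4. \tag{17}
$$

**Step 2: Imbalance forces outer updates.**

Let $W$ be a time interval on which $r_k\le2$, and let $B$ be the total size of its outer updates. We claim that any $P$ disjoint intervals $(s_m,s_m']\subseteq W$ satisfy
$$
\sum_m\Delta((s_m,s_m'])\le C\Big[B+Pb+\bar E+\sum_m\big(E(s_m)+E(s_m')\big)\Big]. \tag{18}
$$

Let $B(I)$ be the outer size in an interval $I$. If $I$ has no inner update, then $\Delta(I)\le B(I)$, and we set such intervals aside. For any $I=(s,s']$, the $i$-th coordinate of $\sum_jS_j(I)\mathbf u_j$ is $S_i(I)$ minus the mean of the $S_j(I)$. Summing (15) therefore gives
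$$
\Delta(I)\le2\big(\|\bar p(s)\|+\|\bar p(s')\|+B(I)\big). \tag{19}
$$

By (17), every inner update in $W$ has $\|\bar p_k\|\le2b+2KE_k$. Let $s$ be an endpoint of a remaining interval, and suppose that $W$ has an inner update after time $s$. Let $k$ be the first one, and let $B_s$ be the total size of the updates after time $s$ and before update $k$. These updates are all outer. Since $E_k\le E(s)+B_s$,
$$
\|\bar p(s)\|\le\|\bar p_k\|+2B_s\le2b+2KE(s)+(2K+2)B_s.
$$
Each remaining interval contains an inner update. Hence the sets of updates counted by $B_s$ are disjoint for distinct left endpoints, and likewise for distinct right endpoints. So $\sum_sB_s\le2B$.

Only the last right endpoint can lack a later inner update in $W$. For it, the preceding inner update gives
$$
\|\bar p(s)\|\le2b+(2K+1)\bar E+2B.
$$
Substituting these bounds into (19) and summing proves (18).

**Step 3: Some continuation has many outer updates.**

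Let valid clocks be given up to $s_0<t$. Consider the $N$ continuations of Section IV-B, with time measured from $s_0$. Let $s^*$ be the first time at which one of them has accumulated total size at least $M$, with $s^*=\infty$ if there is none.

At most $n$ updates occur at one instant, and $n\bar\beta<M$. Thus $s^*\ge\underline\tau$, and every continuation has total size at most $2M$ on $W=(0,s^*]$. By (16),
$$
|\bar r-\bar r(s_0)|\le1/4\quad\text{on }W\text{ in every continuation}. \tag{20}
$$

*Claim.* If $t$ is large, $s_0+s^*\le t$ and $\bar r(s_0)\le1$, then some continuation has outer size $B\ge2\zeta M$ on $W$.

Suppose that $B<2\zeta M$ in all of them. By (17) and (20) we have $r_k\le2$ on $W$, so (18) applies to each continuation. Below, $O(1)$ denotes a bound independent of $t$, $L$, the rule and the history.

In some continuation, some node has size at least $M/n$ on $W$. Using (8), and (18) for the single interval $W$, we obtain
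$$
M/n\le S^0(W)+2CN\zeta M+O(1). \tag{21}
$$

To bound $S^0(W)$, take all $m$ such that $mh\ge\ln\ell$ and $I_m\subseteq W$. The corresponding intervals $I_m^+$ cover $W$, except for an initial segment of length at most $e^4\ell$. That segment contributes $O(1)$ to $S^0(W)$. By (5), each class modulo $J$ contains at most $D/4+1\le D$ of these indices. Now (9) and (18) give
$$
S^0(W)\le CN(2\zeta M+bD)+C\sum_{\nu,j}Z^{\nu,j}(\theta)+O(1). \tag{22}
$$
Here $Z^{\nu,j}(\theta)$ is the sum of $E^{\nu,j}$ over the endpoints of the chosen $I_m$ with $m\equiv\nu$.

We average (22) over $\theta\in[0,1]$. Within one class, the numbers $u_m$ and $u_m+2$ sweep disjoint subintervals of $[\ln\ell,\infty)$. On this range $\psi'\ge\ell/2$, because $L\ge\ell$. Hence
$$
\int_0^1Z^{\nu,j}(\theta)\,d\theta\le\frac2\ell\int_0^{s^*}E^{\nu,j}(s)\,ds\le\frac{2(\bar E+2M)}{\ell\ln(1/\lambda)}\le\frac{6M}{\ell\ln(1/\lambda)}.
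$$
Since $bD=16\eta^2M$, relations (21), (22) and (13) yield
$$
\frac Mn\le CN\Big(4\zeta+16\eta^2+\frac6{\ell\ln(1/\lambda)}\Big)M+O(1)\le\frac{3M}{4n}+O(1).
$$
This is impossible for large $t$, which proves the claim.

**Step 4: Construction of the schedule.**

We build the clocks in stages and keep $\bar r(s_0)\ge3/4$ at the start of each stage. Initially $s_0=0$ and $\bar r=1$. There are three cases.

1. If $s_0+s^*>t$, follow any continuation from then on.
2. If $s_0+s^*\le t$ and $\bar r(s_0)>1$, follow any continuation for time $s^*$. By (20), the stage ends with $\bar r\ge3/4$.
3. Otherwise, follow the continuation given by the claim for time $s^*$. By (16), the change of $\bar r$ over the stage is at least $b(2\zeta M-\zeta\cdot2M)=0$.

Each stage lasts at least $\underline\tau$, so finitely many stages reach time $t$. The schedule is $L$-admissible by Lemma 3.

By (20), $\bar r\ge1/2$ up to time $t$. By (17), $r_k\ge1/4$ for every update in this period, and hence $r\ge1/4$ on the convex hull of the iterates. Finally, (14) gives
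$$
\operatorname{Err}(t,L)\ge\frac{\zeta\eta}{12}\cdot\frac{ncR}{\sqrt{t/L+\ln t}}.\qquad∎
$$
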